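# SHARP SMOOTHNESS THRESHOLDS FOR VALUE FUNCTIONS AND MICHEL–PENOT MULTIPLIER RULES IN BILEVEL OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ye's multiplier rule for bilevel optimization contains the Michel–Penot subdifferential of the lower level value function, which has to be estimated by Lagrange multipliers. We determine how far smoothness of the data can improve this estimate. We consider finite-dimensional, inf-compact lower level problems with $n$ parameters, $d\ge2$ degrees of freedom, and $C^k$ data, under the Mangasarian–Fromovitz condition at the solutions. Every Lipschitz function on the unit cube is the value function of such a problem if and only if $d\ge nk+2$. For every such problem the estimate is exact outside a set of zero $(n-1+(d-1)/k)$-dimensional Hausdorff measure. This dimension, capped at $n$, is sharp, already for the set where the Michel–Penot and Clarke subdifferentials differ. The multipliers give a chain rule along absolutely continuous curves for all such problems if and only if $d\le k+1$.

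**Key words.** value functions, bilevel optimization, Michel–Penot subdifferential, envelope theorem, Morse–Sard theorem, conservative fields

**AMS subject classifications.** 90C31, 49J52, 58K05, 91A65

## 1. Introduction.

This paper concerns the value function $V(x)$ and the solution set $S(x)$ of the lower level problem

$$
(P_x)\qquad
\begin{array}{ll}
\min_y & f(x,y)\\
\text{s.t.} & g_i(x,y)\le0,\quad i=1,\dots,m,\\
& h_j(x,y)=0,\quad j=1,\dots,J.
\end{array}
$$

Here $x$ ranges over a nonempty open set $U\subseteq R^n$, $y\in R^{d+J}$, and $m,J\ge0$. Thus $d$ is the number of variables minus the number of equalities. Throughout, $n,k\ge1$ and $d\ge2$ are integers. We say that the problem belongs to the class $\mathcal P(n,d,k)$ if its data are $C^k$ and the following hold.

- **(A1)** Each $(P_x)$ is feasible. For every compact $C\subset U$ and every $c\in R$, the feasible pairs $(x,y)$ with $x\in C$ and $f(x,y)\le c$ form a compact set.
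- **(A2)** The Mangasarian–Fromovitz constraint qualification (MFCQ) for $(P_x)$ holds at every $y\in S(x)$, for every $x\in U$.

Let $L=f+\sum_i\nu_ig_i+\sum_j\pi_jh_j$, and let $M(x,y)$ be the set of KKT multipliers $(\nu,\pi)$ at $y\in S(x)$. Put

$$
Q(x,y):=\{\nabla_xL(x,y,\nu,\pi):(\nu,\pi)\in M(x,y)\},\qquad
E(x):=\operatorname{co}\bigcup_{y\in S(x)}Q(x,y).
$$

By the work of Gauvin and Dubeau [8], $V$ is locally Lipschitz and its Clarke subdifferential satisfies $\partial^\circ V(x)\subseteq E(x)$. Ye and Zhu [20] based a multiplier rule for bilevel problems on the Clarke subdifferential of $V$. Ye [19, Theorem 4.1] replaced it with the smaller Michel–Penot (M-P) subdifferential $\partial^\diamond V$. For convex $V$ she also proved the estimate

$$
\partial^\diamond V(x)\subseteq Q(x,y)\qquad\forall y\in S(x),\tag{1}
$$

and used it to eliminate $V$ from the rule [19, Proposition 4.1 and Theorem 4.2].

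Three questions determine how far these results can be improved for smooth data. Is $V$ any better than an arbitrary Lipschitz function? When is (1) an equality, with or without convexity? On how large a set does $\partial^\diamond V$ improve on $\partial^\circ V$?

Partial answers are known under additional structure. Spingarn and Rockafellar [16] used Sard's theorem to show that sufficiently smooth constraints have independent active gradients for almost every right-hand side. In $(P_x)$ the parameter enters arbitrarily, and independence may fail for every $x$. Milgrom and Segal [12] proved an integral envelope formula for problems with saddle points, including convex programs. For definable data, Pauwels [15] and Bolte, Pauwels, and Traoré [3] obtained conservative fields for value functions, in the sense of [2]. It is known that such formulas can fail for nondefinable data [15]. For recent directional estimates, see Mao and Ye [10].

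Our main result assumes neither convexity nor definability and gives the exact thresholds. It collects results from sections 3–5.

**THEOREM 1.1 (smoothness thresholds).**

(i) *Every Lipschitz function on $(0,1)^n$ is the value function of a problem in $\mathcal P(n,d,k)$ if and only if $d\ge nk+2$. In that case the problem can be chosen with a unique solution for every $x$, no equalities, and $n+1$ inequalities. No smaller number of inequalities suffices for all Lipschitz functions.*

(ii) *Let $\kappa=n-1+(d-1)/k$. For every problem in $\mathcal P(n,d,k)$ and $\mathcal H^\kappa$-almost every $x\in U$,*

$$
\partial^\diamond V(x)=\partial^\circ V(x)=Q(x,y)=\{\nabla V(x)\}\qquad\forall y\in S(x).\tag{2}
$$

*The supremum over $\mathcal P(n,d,k)$ of the Hausdorff dimension of $\{x:\partial^\diamond V(x)\ne\partial^\circ V(x)\}$ is $\min\{n,\kappa\}$. This set is Lebesgue null for all problems in the class if and only if $d\le k+1$.*

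(iii) *The following chain rule holds for all problems in $\mathcal P(n,d,k)$ if and only if $d\le k+1$: for every absolutely continuous $\gamma:[0,1]\to U$ and almost every $t$,*

$$
(V\circ\gamma)'(t)=\langle q,\gamma'(t)\rangle\qquad\forall q\in E(\gamma(t)).\tag{3}
$$

The three regimes are as follows.

| Range of $d$ | Every problem, at almost every $x$ | Some problem, at every $x$ |
|---|---|---|
| $d\le k+1$ | $Q(x,y)=\{\nabla V(x)\}$ | $\dim Q(x,y)=0$ |
| $k+2\le d\le nk+1$ | $\dim Q(x,y)\le\lfloor (d-2)/k\rfloor$ | $\dim Q(x,y)=\lfloor (d-2)/k\rfloor$ |
| $d\ge nk+2$ | $\nabla V(x)\in Q(x,y)$ | $\dim Q(x,y)=n$, with $V$ prescribed |

In the construction for (i), the value function can be changed while the constraints, the solution map, and all derivatives of $f$ of orders $1,\dots,k$ at all solutions stay fixed. For these problems, no closed estimate based on that information improves (1) at any parameter (Corollary 4.1). The examples for (ii) satisfy the nondifferentiable Abadie qualification of [19] at the relevant points, and the M-P rule is strictly stronger there than the Clarke rule (Theorem 5.1).

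The tools come from the theory of critical values. The upper bounds use Morse's decomposition [14] with parameters, as in Moreira [13], and the exponent comes from Federer's form of Sard's theorem [7, 3.4.3]. The examples descend from Whitney's [18]. Producing such examples from snowflake embeddings is an idea of Hajłasz [9]. To reach the optimal dimension with unique solutions, we compose embeddings of Assouad [1] and of David and Toro [6].

Section 2 contains the tools, section 3 the upper bounds, and section 4 the realization of prescribed value functions. Section 5 treats the bilevel rule. We write $|\cdot|$ for the Euclidean norm, $\mathcal H^\kappa$ for Hausdorff measure, and $\dim Q$ for the affine dimension of a convex set. We set $D:=d-1$.

## 2. Preliminaries and preliminary results.

**DEFINITION 2.1 (M-P subdifferential [11]).** *For a locally Lipschitz function $V$, let*

$$
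V^\diamond(x;u):=\sup_{w}\limsup_{t\downarrow0}\frac{V(x+tu+tw)-V(x+tw)}{t}.
$$

*The set $\partial^\diamond V(x)$ consists of all $q$ with $\langle q,u\rangle\le V^\diamond(x;u)$ for every $u$.*

This set is nonempty, compact, convex, and contained in $\partial^\circ V(x)$. It equals $\{\nabla V(x)\}$ at points of differentiability. For the Clarke subdifferential we refer to [5].

**PROPOSITION 2.1 (see [8]).** *The following hold for every problem in $\mathcal P(n,d,k)$.*

(i) *$V$ is locally Lipschitz and $\partial^\circ V(x)\subseteq E(x)$.*

(ii) *For $y\in S(x)$, the set $Q(x,y)$ is a nonempty polytope, and*

$$
\limsup_{t\downarrow0}\frac{V(x+tu)-V(x)}t\le\max_{q\in Q(x,y)}\langle q,u\rangle\qquad\forall u\in R^n.\tag{4}
$$

(iii) *For compact $C\subset U$, the set of $(x,y,\nu,\pi)$ with $x\in C$, $y\in S(x)$, and $(\nu,\pi)\in M(x,y)$ is compact.*

In [8] the feasible sets are assumed locally uniformly compact. Near a given $\bar x$ this is arranged by adding the constraint $f\le V(\bar x)+1$, which is inactive at the solutions. Note that (4) gives $\nabla V(x)\in Q(x,y)$ whenever $V$ is differentiable at $x$.

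**LEMMA 2.1 (flat extension).** *Let $\Sigma\subset R^D$ be nonempty and compact, and let $k<a<k+1$.*

(i) *Suppose $u:\Sigma\to R$ satisfies $|u(s)-u(s')|\le c|s-s'|^a$. Then $u$ has a bounded $C^k$ extension to $R^D$ whose derivatives of orders $1,\dots,k$ vanish on $\Sigma$, and*

$$
|u(s)-u(s_0)|\le C|s-s_0|^a\qquad\forall s\in R^D,\ s_0\in\Sigma.
$$

(ii) *There is a $C^k$ function $\omega\ge\operatorname{dist}(\cdot,\Sigma)^a$ whose derivatives of orders $0,\dots,k$ vanish on $\Sigma$.*

*Proof.* The jet $(u,0,\dots,0)$ satisfies the compatibility conditions of Whitney's extension theorem for bounded $C^{k,a-k}$ functions [17, Chapter VI, Theorem 4]. That theorem and Taylor's formula give (i).

By [17, Chapter VI, Theorem 2], there is a smooth function $\Delta$ on $R^D\setminus\Sigma$, comparable to $\operatorname{dist}(\cdot,\Sigma)$, whose derivatives of order $l$ are $O(\operatorname{dist}(\cdot,\Sigma)^{1-l})$. The derivatives of order $l$ of $\Delta^a$ are then $O(\operatorname{dist}(\cdot,\Sigma)^{a-l})$. A large multiple of $\Delta^a$, extended by zero, proves (ii). □

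**DEFINITION 2.2 (admissible set).** *A nonempty compact set $\Gamma\subset R^r$ is admissible if there are a continuous map $\sigma:\Gamma\to R^D$ and constants $c>0$, $a>k$ such that*

$$
|x-x'|\le c|\sigma(x)-\sigma(x')|^a\qquad\forall x,x'\in\Gamma.\tag{5}
$$

Since $\sigma(\Gamma)$ is bounded, we may always take $a<k+1$. The map $\sigma$ is injective, and Lemma 2.1 applies to the components of its inverse.

**LEMMA 2.2 (large admissible sets).**

(i) *If $D\ge rk+1$, then $[0,1]^r$ is admissible.*

(ii) *If $D\le rk$, then $(0,1)^r$ contains nowhere dense admissible sets with Hausdorff dimension arbitrarily close to $D/k$.*

*Proof.* (i) We use two embedding theorems. Here $\asymp$ denotes two-sided bounds with positive constants.

- By David and Toro [6], for every $N\ge1$ there are $\theta\in(0,1)$ and $\Theta:R^N\to R^{N+1}$ with $|\Theta(v)-\Theta(v')|\asymp|v-v'|^\theta$.
- By Assouad [1, section 4], for $k\ge2$ and $1<b<k$ there is $\Lambda:[0,1]\to R^k$ with $|\Lambda(t)-\Lambda(t')|\asymp|t-t'|^{1/b}$.

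Take $N=rk$. If $k\ge2$, choose $b\in(1,k)$ with $b>k\theta$. If $k=1$, take $b=1$ and $\Lambda(t)=t$. Then

$$
\sigma(x):=\Theta(\Lambda(x_1),\dots,\Lambda(x_r))\in R^{rk+1}\subseteq R^D
$$

satisfies (5) with $a=b/\theta>k$.

(ii) For $0<\mu<1/N$, let $C(N,\mu)$ be the Cantor set generated by $N$ equally spaced subintervals of $[0,1]$ of length $\mu$. Choose $\mu<2^{-r}$ and $a>k$. Then $\mu^a<2^{-D}$. The sets

$$
\Gamma=C(2^D,\mu^a)^r,\qquad \Sigma=C(2^r,\mu)^D
$$

are both self-similar with $2^{rD}$ separated pieces. Match their points by address. Two addresses that first differ at level $l$ give distances comparable to $\mu^{al}$ in $\Gamma$ and to $\mu^l$ in $\Sigma$. Hence (5) holds.

The dimension of $\Gamma$ is $rD\log2/(a\log(1/\mu))$, which tends to $D/k$ as $\mu\uparrow2^{-r}$ and $a\downarrow k$. Finally, rescale $\Gamma$ into the open cube. □

The last tool is Morse's lemma with a parameter $z$; compare [13, 14]. We include a proof of the form needed here. For a subset $A$ of an open set $O$, *locally uniformly on $A$* means uniformly on $A\cap K$ for every compact $K\subset O$.

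**LEMMA 2.3 (Morse decomposition).** *Let $O\subseteq R^N\times R^b$ be open, with points $(z,s)$. Let $A\subseteq O$, and let $l\ge0$ be an integer. There are countably many $C^1$ maps*

$$
\Psi_i:O_i\to O,\qquad \Psi_i(z,\xi)=(z,\chi_i(z,\xi)),
$$

*with $O_i\subseteq R^N\times R^{b_i}$ open and $b_i\le b$, and sets $A_i\subseteq O_i$, such that $A=\bigcup_i\Psi_i(A_i)$ and the following holds. For every $u\in C^l(O)$ vanishing on $A$,*

$$
u(\Psi_i(z,\xi'))=o(|\xi'-\xi|^l)\quad\text{as }\xi'\to\xi,
$$

*locally uniformly for $(z,\xi)\in A_i$.*

*Proof.* We use induction on $b+l$. If $b=0$ or $l=0$, the identity map works. Otherwise let $A'$ be the set of points of $A$ at which $\nabla_su=0$ for every $u\in C^l(O)$ vanishing on $A$.

Apply the induction hypothesis for $(b,l-1)$ to $A'$. If $u\in C^l(O)$ vanishes on $A$, the components of $\nabla_su$ are $C^{l-1}$ and vanish on $A'$. Therefore

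$$
\nabla_\xi(u\circ\Psi_i)(z,\xi')=o(|\xi'-\xi|^{l-1})
$$

locally uniformly on $A_i$. Since $u(\Psi_i(z,\xi))=0$, integration from $\xi$ to $\xi'$ gives the required estimate.

At a point of $A\setminus A'$, some $C^l$ function vanishing on $A$ has a nonzero partial derivative in $s$. By the implicit function theorem, near that point $A$ lies in the image of a $C^l$ map $G$ that preserves $z$ and is defined on an open subset of $R^N\times R^{b-1}$. Apply the induction hypothesis for $(b-1,l)$ to $G^{-1}(A)$, and compose the resulting maps with $G$. The estimate holds because $u\circ G$ is $C^l$ and vanishes on $G^{-1}(A)$. Countably many such neighborhoods cover $A\setminus A'$. □

## 3. Exactness of the multiplier estimate.

Fix a problem in $\mathcal P(n,d,k)$. For $1\le r\le n$, let

$$
Z_r:=\{x\in U:\dim Q(x,y)\ge r\text{ for some }y\in S(x)\}.
$$

We describe these sets by patches that also record directions along which all elements of $Q(x,y)$ agree.

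**DEFINITION 3.1 (flat patch).** *A flat patch of corank $\rho$ consists of a splitting of the coordinates $x=(z,w)\in R^{n-\rho}\times R^\rho$, an open set $O\subseteq R^{n-\rho}\times R^D$, a $C^1$ map $\varphi:O\to R^\rho$, and a set $A\subseteq O$ such that*

$$
\varphi(z,\xi')-\varphi(z,\xi)=o(|\xi'-\xi|^k)\tag{6}
$$

*locally uniformly for $(z,\xi)\in A$.*

**LEMMA 3.1.** *There is a countable family of flat patches with the following property. If $y\in S(x)$ and $\dim Q(x,y)\ge1$, then for some patch of corank $\rho\ge\dim Q(x,y)$ and some $\xi$, the point $x=(z,w)$ satisfies*

$$
(z,\xi)\in A,\qquad w=\varphi(z,\xi),\tag{7}
$$

$$
\langle q-q',(\zeta,\nabla_z\varphi(z,\xi)\zeta)\rangle=0\qquad\forall q,q'\in Q(x,y),\ \zeta\in R^{n-\rho}.\tag{8}
$$

*In this situation one also has $\dim Q(x,y)\le m-1$.*

*Proof.* Let $H$ be the span of the full gradients at $(x,y)$ of the equalities and the active inequalities. Put

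$$
H_0:=\{v\in R^n:(v,0)\in H\},\qquad \rho:=\dim H_0,
$$

and let $c$ be the dimension of the projection of $H$ onto the $y$-space. Then $\dim H=\rho+c$.

Subtracting two KKT equations shows that $Q(x,y)-Q(x,y)\subseteq H_0$. Hence $\rho\ge\dim Q(x,y)$. Some inequality is active, since otherwise the multiplier would be unique. By MFCQ, its $y$-gradient and those of the $J$ equalities are independent. Thus $c\ge J+1$. As $\dim H\le m+J$, we get $\rho\le m-1$.

Choose active constraints whose gradients form a basis of $H$. The set on which these functions vanish and have independent gradients is a $C^k$ manifold $\mathcal M$ of dimension

$$
(n-\rho)+b,\qquad b:=d+J-c\le D.
$$

Its tangent space at $(x,y)$ is $H^\perp$, whose projection onto the $x$-space is $H_0^\perp$. Choose $n-\rho$ coordinates $z$ of $x$ whose differentials are independent on this tangent space, and complete them to $C^k$ coordinates $(z,s)$ on $\mathcal M$. In these coordinates the projection onto the $x$-space is

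$$
(z,s)\mapsto(z,\varphi_0(z,s)),\qquad s\in R^b.
$$

At the given point its rank is $n-\rho$. Therefore $\nabla_s\varphi_0=0$ there, and $H_0^\perp$ is the graph of $\nabla_z\varphi_0$.

There are finitely many choices of $\mathcal M$ and $z$. For each choice, countably many such charts cover the open part of $\mathcal M$ on which the differentials of the coordinates $z$ are independent.

In each chart apply Lemma 2.3 to $\{\nabla_s\varphi_0=0\}$ with $l=k-1$, and put $\varphi:=\varphi_0\circ\Psi_i$, $A:=A_i$. The lemma, applied to the entries of $\nabla_s\varphi_0$, gives $\nabla_\xi\varphi(z,\xi')=o(|\xi'-\xi|^{k-1})$ locally uniformly on $A$. Integration gives (6). On $A$ we have $\nabla_z\varphi=(\nabla_z\varphi_0)\circ\Psi_i$, which gives (8). If $\xi$ has fewer than $D$ components, add dummy components. □

**THEOREM 3.1 (size of the exceptional sets).** *For $1\le r\le n$, one has $\mathcal H^{\,n-r+D/k}(Z_r)=0$.*

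*Proof.* Consider a flat patch of corank $\rho\ge r$ and a compact box $K\subset O$. Put $N=n-\rho$. By Lemma 3.1 it suffices to show that the image of $A\cap K$ under $(z,\xi)\mapsto(z,\varphi(z,\xi))$ is $\mathcal H^{N+D/k}$-null.

Fix $\varepsilon\in(0,1)$. For small $\eta$, divide $K$ into at most $C\varepsilon^{-N}\eta^{-kN-D}$ boxes with $z$-sides at most $\varepsilon\eta^k$ and $\xi$-sides at most $\eta$. For two points of $A$ in the same box, Lipschitz continuity on $K$ and (6) give

$$
|\varphi(z',\xi')-\varphi(z,\xi)|
\le|\varphi(z',\xi')-\varphi(z,\xi')|+|\varphi(z,\xi')-\varphi(z,\xi)|
\le C\varepsilon\eta^k
$$

once $\eta$ is small enough. The constants do not depend on $\varepsilon$ or $\eta$. The sum of the $(N+D/k)$th powers of the diameters of the images is thus at most $C\varepsilon^{D/k}$. Let $\eta\downarrow0$ and then $\varepsilon\downarrow0$. □

In particular, $Z_r$ is Lebesgue null if $d\le rk+1$. This gives the dimension bound in the table of section 1.

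**COROLLARY 3.1 (equality without convexity).** *At every $x\in U\setminus Z_1$ one has $\partial^\diamond V(x)=\partial^\circ V(x)=E(x)$. Moreover, (2) holds for $\mathcal H^{n-1+D/k}$-almost every $x\in U$.*

*Proof.* Let $x\notin Z_1$, $y\in S(x)$, and $Q(x,y)=\{q\}$. Since $V$ is locally Lipschitz, (4) and compactness of the unit sphere give

$$
V(x+u)\le V(x)+\langle q,u\rangle+o(|u|).\tag{9}
$$

Taking $w=-u$ in Definition 2.1 yields $V^\diamond(x;u)\ge\langle q,u\rangle$. Hence $E(x)\subseteq\partial^\diamond V(x)$, and Proposition 2.1(i) proves the first assertion. If $E(x)$ is a singleton, then $V$ is strictly differentiable at $x$ and (2) holds.

Otherwise (9) holds for two distinct vectors. We treat these points by a standard covering argument. Approximating the two vectors, we find distinct rational vectors $v,v'$ and an integer $l$ such that

$$
V(x+u)-V(x)\le\min\{\langle v,u\rangle,\langle v',u\rangle\}+\tfrac14|v-v'|\,|u|\qquad(|u|\le1/l).
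$$

Suppose that $x$ and $x+u$ both have this property for the same $v,v',l$, and that $|u|\le1/l$. Adding the two inequalities gives $|\langle v-v',u\rangle|\le\frac12|v-v'|\,|u|$. Such points therefore lie locally in a Lipschitz graph over $(v-v')^\perp$. Countably many Lipschitz hypersurfaces form an $\mathcal H^{n-1+D/k}$-null set, because $D\ge1$. Theorem 3.1 completes the proof. □

A curve may lie entirely in $Z_1$, so the next theorem does not follow from Corollary 3.1. Nor can Theorem 3.1 be applied after substituting the curve into the data, because the substitution destroys their smoothness. We use (8) instead.

**THEOREM 3.2 (chain rule).** *If $d\le k+1$, then (3) holds along every absolutely continuous curve in $U$ for almost every $t$. Thus $E$ is a conservative field for $V$.*

*Proof.* We first show that, for almost every $t$,

$$
\langle q-q',\gamma'(t)\rangle=0\qquad\forall y\in S(\gamma(t)),\quad q,q'\in Q(\gamma(t),y).\tag{10}
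$$

Outside a set of arbitrarily small measure, $\gamma$ and its derivative agree with a $C^1$ curve and its derivative [7, 3.1.16]. It therefore suffices to prove (10) for a $C^1$ curve $R\to R^n$ at the times when it lies in $U$.

Suppose (10) fails at $t$. Take the patch and the point $\xi$ supplied by Lemma 3.1, and write $\gamma=(z,w)$. By (7) and (8),

$$
(z(t),\xi)\in A,\qquad w(t)=\varphi(z(t),\xi),\qquad w'(t)\ne\nabla_z\varphi(z(t),\xi)z'(t).\tag{11}
$$

For each patch, the pairs satisfying (11) can be covered by countably many compact boxes $I\times B$ on which some component $\Phi$ of $\varphi(z(t),\xi)-w(t)$ is defined and satisfies $|\partial_t\Phi|\ge c>0$.

Let $(t,\xi)$ and $(t',\xi')$ satisfy (11) and lie in one such box. Both are zeros of $\Phi$. Hence, by (6),

$$
c|t-t'|\le|\Phi(t',\xi')-\Phi(t,\xi')|=|\Phi(t,\xi)-\Phi(t,\xi')|=o(|\xi-\xi'|^k)
$$

uniformly in the box. Cover $B$ by $O(\eta^{-D})$ cubes of side $\eta$. The times belonging to one cube lie in an interval of length $o(\eta^k)$. The total length is $o(\eta^{k-D})$, which tends to zero since $D\le k$. This proves (10).

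Now let $t$ be a time at which (10) holds and both $\gamma$ and $V\circ\gamma$ are differentiable. Apply (4) with $u=\pm\gamma'(t)$ and use the Lipschitz continuity of $V$. For every $y\in S(\gamma(t))$ we obtain

$$
\min_{q\in Q(\gamma(t),y)}\langle q,\gamma'(t)\rangle\le(V\circ\gamma)'(t)\le\max_{q\in Q(\gamma(t),y)}\langle q,\gamma'(t)\rangle.
$$

The two bounds coincide by (10). Taking convex combinations gives (3). By Proposition 2.1(iii) and Carathéodory's theorem, $E$ is locally bounded and has closed graph and nonempty compact values, as required of a conservative field. □

## 4. Prescribed value functions.

We now show that above the threshold $d=nk+2$, inclusive, smoothness and MFCQ imply nothing about $V$ beyond Lipschitz continuity.

**THEOREM 4.1 (realization).** *Let $d\ge nk+2$ and $U=(0,1)^n$. Let $P=\operatorname{co}\{\ell_1,\dots,\ell_m\}\subset R^n$ have nonempty interior. There are a continuous map $\sigma:[0,1]^n\to R^D$ and a $C^k$ map $p:R^D\to R^n$ with the following property.*

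*Let $W:R^n\to R$ be any Lipschitz function whose Clarke subgradients all lie in one compact subset of $\operatorname{int}P$. Then there is $\phi_W\in C^k(R^D)$ such that the problem*

$$
\begin{array}{ll}
\min_{(s,\tau)\in R^D\times R} & \phi_W(s)+\tau\\
\text{s.t.} & \langle\ell_i,x-p(s)\rangle-\tau\le0,\quad i=1,\dots,m,
\end{array}\tag{12}
$$

*belongs to $\mathcal P(n,d,k)$ and satisfies, for every $x\in U$,*

$$
V(x)=W(x),\qquad S(x)=\{(\sigma(x),0)\},\qquad Q(x,(\sigma(x),0))=P.
$$

*All derivatives of $p$ and $\phi_W$ of orders $1,\dots,k$ vanish at every point $\sigma(x)$.*

*Proof.* Take $\sigma$ from Lemma 2.2(i), with $k<a<k+1$ in (5), and put $\Sigma=\sigma([0,1]^n)$. By Lemma 2.1(i), extend $\sigma^{-1}$ to a map $p$ and $W\circ\sigma^{-1}$ to a function $w$.

Let $s_0$ be a nearest point of $\Sigma$ to $s$. Since $w(s_0)=W(p(s_0))$,

$$
|w(s)-W(p(s))|\le|w(s)-w(s_0)|+\operatorname{Lip}(W)|p(s)-p(s_0)|\le C\operatorname{dist}(s,\Sigma)^a.
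$$

With $\omega$ from Lemma 2.1(ii), put $\phi_W:=w+(C+1)\omega$. This function has the required vanishing derivatives, and

$$
\phi_W(s)\ge W(p(s))+\operatorname{dist}(s,\Sigma)^a,\qquad \phi_W(\sigma(x))=W(x).\tag{13}
$$

By the hypothesis on $W$ and the mean value theorem for Lipschitz functions [5], there is $\varepsilon>0$ such that

$$
W(x)-W(x')+\varepsilon|x-x'|\le\max_i\langle\ell_i,x-x'\rangle\qquad\forall x,x'\in R^n.
$$

Take $x'=p(s)$ and use (13). Every feasible point of (12) then satisfies

$$
\phi_W(s)+\tau\ge W(x)+\varepsilon|x-p(s)|+\operatorname{dist}(s,\Sigma)^a.
$$

The point $(\sigma(x),0)$ is feasible and has value $W(x)$. Any feasible point with this value has $s\in\Sigma$ and $p(s)=x$, so it equals $(\sigma(x),0)$. This proves the formulas for $V$ and $S$.

Since $p$ is bounded, $\tau$ is bounded below on the feasible set, and $\phi_W$ is coercive by (13). Thus (A1) holds. The direction of increasing $\tau$ verifies MFCQ at every feasible point.

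At the solution all constraints are active and all $s$-derivatives vanish. The KKT system reduces to $\nu\ge0$ and $\sum_i\nu_i=1$. Since $\nabla_xL=\sum_i\nu_i\ell_i$, we obtain $Q=P$. □

For example, by [4] there is a Lipschitz function whose Clarke subdifferential is the unit ball at every point. It is a value function as in Theorem 4.1, and its M-P subdifferential is a singleton almost everywhere.

**COROLLARY 4.1 (no better estimate from derivatives).** *Let $d\ge nk+2$. Suppose a closed set $\widetilde E(x)$ is assigned to each problem in $\mathcal P(n,d,k)$ and each $x$. Suppose it depends only on $x$, the constraint functions, the map $S$, and the derivatives of $f$ of orders $1,\dots,k$ along the graph of $S$. If $\partial^\diamond V(x)\subseteq\widetilde E(x)$ for all problems with linear $V$, then for every problem (12) of Theorem 4.1,*

$$
\widetilde E(x)\supseteq P=Q(x,(\sigma(x),0))\qquad\forall x\in U.
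$$

*Proof.* For fixed $\ell_1,\dots,\ell_m$, the set $\widetilde E(x)$ does not depend on $W$. Taking $W=\langle q,\cdot\rangle$ shows that it contains every $q\in\operatorname{int}P$. Being closed, it contains $P$. □

**PROPOSITION 4.1 (lower bound on the dimension).** *There is a Lipschitz function $W$ on $(0,1)^n$ such that, for all $d$ and $k$, every problem in $\mathcal P(n,d,k)$ with value function $W$ has $d\ge nk+2$ and $m\ge n+1$.*

*Proof.* Let $\Gamma\subset(0,1)^n$ be compact, nowhere dense, and of positive measure. Choose distinct points $x^j\in(0,1)^n\setminus\Gamma$ whose set of cluster points is $\Gamma$. Choose disjoint balls $B(x^j,\varepsilon_j)$, and put

$$
W(x):=-\sup_j\max\{0,\varepsilon_j-|x-x^j|\}.
$$

This function is $1$-Lipschitz, and $W'(x^j;u)=|u|$.

Suppose $V=W$, and take $y^j\in S(x^j)$. By (4), each $Q(x^j,y^j)$ contains the unit ball. Given $x\in\Gamma$, Proposition 2.1(iii) provides a subsequence with $(x^j,y^j)\to(x,y)$ and $y\in S(x)$. The same compactness shows that $Q(x,y)$ contains the unit ball.

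Hence $\Gamma\subseteq Z_n$. Theorem 3.1 gives $\mathcal H^{D/k}(\Gamma)=0$, which forces $D/k>n$, that is, $d\ge nk+2$. The last assertion of Lemma 3.1 gives $m\ge n+1$. □

## 5. Bilevel optimization.

Consider the bilevel problem of minimizing a $C^1$ function $F(x,y)$ subject to $x\in U$ and $y\in S(x)$. Its value function reformulation is

$$
(\mathrm{SP})\qquad \min F(x,y)\quad\text{s.t.}\quad f(x,y)-V(x)\le0,\quad g(x,y)\le0,\quad h(x,y)=0.
$$

For a nonempty set $G\subseteq R^n$, we say that $\mathrm{KKT}(G)$ holds at a feasible point if there are $\xi\in G$, $\lambda\ge0$, $\alpha\in R^m_+$, and $\beta\in R^J$ with

$$
0=\nabla F+\lambda\big(\nabla f-(\xi,0)\big)+\sum_i\alpha_i\nabla g_i+\sum_j\beta_j\nabla h_j,\qquad \alpha_ig_i=0\quad\forall i.\tag{14}
$$

In our setting the conclusion of [19, Theorem 4.1] is $\mathrm{KKT}(\partial^\diamond V(x))$. By Corollary 3.1, it coincides with $\mathrm{KKT}(\partial^\circ V(x))$ and $\mathrm{KKT}(E(x))$ whenever $x\notin Z_1$.

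At a point where $V$ is differentiable, the M-P subdifferentials of the active constraints are singletons and generate a closed cone. The nondifferentiable Abadie qualification of [19, Definition 3.3] then says that the linearized feasible cone of (SP) lies in the contingent cone of its feasible set.

**LEMMA 5.1.** *If $F$ depends only on $x$, then $\mathrm{KKT}(G)$ holds at $(x,y)$ if and only if*

$$
\nabla F(x)\in R_+\big(G-Q(x,y)\big).
$$

*Proof.* If $\lambda=0$, the $y$-component of (14) and MFCQ give $\alpha=0$ and $\beta=0$. Then (14) says that $\nabla F=0$. If $\lambda>0$, the $y$-component says that $(\alpha,\beta)/\lambda\in M(x,y)$. The $x$-component then reads $\nabla F=\lambda(\xi-q)$ for the corresponding $q\in Q(x,y)$. □

The next theorem shows that the exponents in Theorem 3.1 are sharp. It also shows that the M-P rule can improve on the Clarke rule on sets of the corresponding size.

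**THEOREM 5.1 (gain of the M-P rule).** *Let $1\le r\le n$, let $\Gamma\subset(0,1)^r$ be admissible and nowhere dense, and put $T=\operatorname{co}\{0,-e_1,\dots,-e_r\}\subset R^n$. There is a problem in $\mathcal P(n,d,k)$ on $U=(0,1)^n$ such that every $\bar x\in\Gamma\times(0,1)^{n-r}$ has a solution $\bar y\in S(\bar x)$ with the following properties.*

(i) *$\partial^\diamond V(\bar x)=\{0\}$ and $\partial^\circ V(\bar x)=Q(\bar x,\bar y)=T$.*

(ii) *The nondifferentiable Abadie qualification for (SP) holds at $(\bar x,\bar y)$.*

(iii) *For $F=-x_1$, the condition $\mathrm{KKT}(\partial^\circ V(\bar x))$ holds at $(\bar x,\bar y)$, while $\mathrm{KKT}(\partial^\diamond V(\bar x))$ fails.*

*Proof.* We may assume $n=r$, since further parameters can be added as dummy variables.

*Step 1. A flat map that is constant on many balls.* Take $\sigma$ as in (5), with $k<a<k+1$, and put $\Sigma=\sigma(\Gamma)$. The set $\Sigma$ has empty interior, because on its interior the injective map $\sigma^{-1}$ would have derivative zero.

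Choose points $s^j\notin\Sigma$, $j\ge1$, that cluster at every point of $\Sigma$, such that $\delta_j:=\operatorname{dist}(s^j,\Sigma)$ satisfies $\delta_{j+1}\le\delta_j/10$. Let $B_j$ be the closed ball with center $s^j$ and radius $\delta_j/2$. Its distance from $\Sigma$ and from the other balls is at least $\delta_j/3$.

Let $z^j$ be a nearest point of $\Sigma$ to $s^j$. Choose distinct points $x^j\in U\setminus\Gamma$ with $|x^j-\sigma^{-1}(z^j)|\le\delta_j^a$. Their set of cluster points is $\Gamma$.

On the compact set $\Sigma'=\Sigma\cup\bigcup_jB_j$, define $p=\sigma^{-1}$ on $\Sigma$ and $p=x^j$ on $B_j$. We claim that

$$
|p(s)-p(s')|\le C|s-s'|^a\qquad\forall s,s'\in\Sigma'.
$$

This is trivial if $s$ and $s'$ lie in the same ball. Otherwise, replacing a point $s\in B_j$ by $z^j$ moves it by at most $\frac32\delta_j\le\frac92|s-s'|$ and changes $p$ by at most $\delta_j^a\le(3|s-s'|)^a$. The same holds for $s'$, and (5) proves the claim.

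Add one point $s^0\notin\Sigma'$ with $p(s^0)=0$, and extend $p$ to $R^D$ by Lemma 2.1.

*Step 2. The lower level problem.* Choose disjoint open balls $N_j\subset U$ centered at $x^j$, with radii at most $\frac12\operatorname{dist}(x^j,\Gamma)$. Choose smooth functions $u_j,v_j$ with values in $[0,1]$ such that:

- $u_j$ has compact support in $N_j$ and equals $1$ near $x^j$;
- $v_j$ has support in $B_j$ and $v_j(s^j)=1$.

Take $0<\varepsilon_j\le\operatorname{dist}(x^j,\Gamma)^2$ so small that

$$
\psi(x,s):=\sum_j\varepsilon_ju_j(x)v_j(s)
$$

converges uniformly together with its derivatives of every order. Then $\psi$ and all its derivatives vanish on $\Gamma\times R^D$.

Let $\vartheta\ge0$ be smooth, coercive, and zero near $\Sigma'\cup\{s^0\}$. Consider

$$
\begin{array}{ll}
\min_{s,\tau} & \vartheta(s)+\tau\\
\text{s.t.} & -\psi(x,s)-\tau\le0,\\
& p_i(s)-x_i-\tau\le0,\quad i=1,\dots,r.
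\end{array}
$$

Condition (A1) holds because $\psi$ is bounded and $\vartheta$ is coercive. Increasing $\tau$ verifies (A2).

*Step 3. The value function.* The point $(s^0,0)$ is always feasible, so $V\le0$. Outside $\bigcup_jN_j$ the first constraint is $\tau\ge0$, so $V=0$ there. For $x\in N_j$, a negative value requires $s\in B_j$, where $p(s)=x^j$. Hence

$$
V(x)=\min\Big\{0,\ \max\{-\varepsilon_ju_j(x),\ x_1^j-x_1,\dots,x_r^j-x_r\}\Big\}\qquad(x\in N_j).\tag{15}
$$

It follows that $|V(x)|\le4\operatorname{dist}(x,\Gamma)^2$ on $U$. Thus $V$ is differentiable at every $\bar x\in\Gamma$, with gradient zero.

By (15), for each $i$ every neighborhood of $x^j$ contains an open set on which $\nabla V=-e_i$. Since the points $x^j$ cluster at $\bar x$, we get $T\subseteq\partial^\circ V(\bar x)$. At any solution of $(P_{\bar x})$ the multipliers sum to one, and the $x$-gradients of the constraints are $0,-e_1,\dots,-e_r$. Hence $\partial^\circ V(\bar x)\subseteq E(\bar x)\subseteq T$.

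The point $\bar y:=(\sigma(\bar x),0)$ is a solution. All constraints are active there and all $s$-derivatives vanish, so $Q(\bar x,\bar y)=T$. This proves (i).

*Step 4. The qualification and the two rules.* The linearized feasible cone of (SP) at $(\bar x,\bar y)$ is

$$
\{(u,v,0):u\in R^r_+,\ v\in R^D\}.
$$

Take an element with all components of $u$ positive. There are $t_l\downarrow0$ with $\bar x+t_lu\notin\bigcup_jN_j$. Otherwise, by connectedness, an initial open segment of this ray would lie in a single $N_j$. That is impossible because $\bar x\notin\operatorname{cl}N_j$.

For large $l$ we have $V(\bar x+t_lu)=0$ and $\vartheta(\sigma(\bar x)+t_lv)=0$. Also, componentwise,

$$
p(\sigma(\bar x)+t_lv)=\bar x+o(t_l)\le\bar x+t_lu.
$$

Therefore $(\sigma(\bar x)+t_lv,0)\in S(\bar x+t_lu)$, and $(u,v,0)$ is a contingent direction. The contingent cone is closed, so (ii) follows.

Finally, $R_+(\{0\}-T)=R^r_+$ and $R_+(T-T)=R^r$. Lemma 5.1 gives (iii). □

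There is also a limit to what any smaller subdifferential of $V$ could achieve.

**THEOREM 5.2 (when the rule can exclude no point).** *There is a problem in $\mathcal P(n,d,k)$ for which $\mathrm{KKT}(\partial^\diamond V(x))$ holds at every feasible point of (SP), for every $C^1$ objective $F=F(x)$, if and only if $d\ge nk+2$. In that case one can take $V\equiv0$ and $S$ single-valued and continuous.*

*Proof.* If $d\ge nk+2$, apply Theorem 4.1 with $W=0$ and $0\in\operatorname{int}P$. Then $R_+(\{0\}-P)=R^n$, and Lemma 5.1 applies.

If $d\le nk+1$, then $Z_n$ is Lebesgue null. Choose $x\notin Z_n$ at which $V$ is differentiable, and take $y\in S(x)$. Since $\nabla V(x)\in Q(x,y)$ and $\dim Q(x,y)<n$, the cone $R_+(\nabla V(x)-Q(x,y))$ lies in a proper subspace. By Lemma 5.1, the condition fails for some linear $F$. □

*Proof of Theorem 1.1.* For (i), extend the given function to a Lipschitz function on $R^n$ and apply Theorem 4.1 with a large simplex $P$. Proposition 4.1 gives both lower bounds.

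The upper bounds in (ii) follow from Corollary 3.1. For sharpness, apply Theorem 5.1 with $r=1$. If $d\le k+1$, Lemma 2.2(ii) gives sets $\Gamma\times(0,1)^{n-1}$ of dimension arbitrarily close to $\kappa$. If $d\ge k+2$, Lemma 2.2(i) allows any nonempty compact nowhere dense $\Gamma\subset(0,1)$. The two subdifferentials can then differ on a set of measure arbitrarily close to one.

Sufficiency in (iii) is Theorem 3.2. If $d\ge k+2$, apply Theorem 4.1 with one parameter, $W=0$, and $P=[-1,1]$, and add $n-1$ dummy parameters. Then $V\equiv0$ and $E(x)=[-1,1]\times\{0\}$ for all $x$. Thus (3) fails at every time along a unit-speed segment in the direction $e_1$. □

## REFERENCES

[1] P. Assouad, *Plongements lipschitziens dans $R^n$*, Bull. Soc. Math. France, 111 (1983), pp. 429–448.

[2] J. Bolte and E. Pauwels, *Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning*, Math. Program., 188 (2021), pp. 19–51.

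[3] J. Bolte, E. Pauwels, and C. Traoré, *The adjoint state method for parametric definable optimization without smoothness or uniqueness*, preprint, arXiv:2603.26503, 2026.

[4] J. M. Borwein and X. Wang, *Lipschitz functions with maximal Clarke subdifferentials are generic*, Proc. Amer. Math. Soc., 128 (2000), pp. 3221–3229.

[5] F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley-Interscience, New York, 1983.

[6] G. David and T. Toro, *Reifenberg flat metric spaces, snowballs, and embeddings*, Math. Ann., 315 (1999), pp. 641–710.

[7] H. Federer, *Geometric Measure Theory*, Springer, New York, 1969.

[8] J. Gauvin and F. Dubeau, *Differential properties of the marginal function in mathematical programming*, Math. Programming Stud., 19 (1982), pp. 101–119.

[9] P. Hajłasz, *Whitney's example by way of Assouad's embedding*, Proc. Amer. Math. Soc., 131 (2003), pp. 3463–3467.

[10] W. Mao and J. J. Ye, *Directional subdifferentials of the value function in Asplund spaces*, preprint, arXiv:2608.20241, 2026.

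[11] P. Michel and J.-P. Penot, *A generalized derivative for calm and stable functions*, Differential Integral Equations, 5 (1992), pp. 433–454.

[12] P. Milgrom and I. Segal, *Envelope theorems for arbitrary choice sets*, Econometrica, 70 (2002), pp. 583–601.

[13] C. G. T. de A. Moreira, *Hausdorff measures and the Morse–Sard theorem*, Publ. Mat., 45 (2001), pp. 149–162.

[14] A. P. Morse, *The behavior of a function on its critical set*, Ann. of Math., 40 (1939), pp. 62–70.

[15] E. Pauwels, *Conservative parametric optimality and the ridge method for tame min-max problems*, Set-Valued Var. Anal., 31 (2023).

[16] J. E. Spingarn and R. T. Rockafellar, *The generic nature of optimality conditions in nonlinear programming*, Math. Oper. Res., 4 (1979), pp. 425–430.

[17] E. M. Stein, *Singular Integrals and Differentiability Properties of Functions*, Princeton University Press, Princeton, NJ, 1970.

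[18] H. Whitney, *A function not constant on a connected set of critical points*, Duke Math. J., 1 (1935), pp. 514–517.

[19] J. J. Ye, *Nondifferentiable multiplier rules for optimization and bilevel optimization problems*, SIAM J. Optim., 15 (2004), pp. 252–274.

[20] J. J. Ye and D. L. Zhu, *Optimality conditions for bilevel programming problems*, Optimization, 33 (1995), pp. 9–27.
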